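# Capacity and the convergence factor of the inverse free Broyden's method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the R-convergence factor of the inverse free Broyden's method (BM) for nonlinear equations in Hilbert space. The bounds apply to every run that converges to a zero $x^\star$ with invertible strict derivative. They are expressed through an upper bound $c$ for the logarithmic capacity of the spectrum of $F'(x^\star)A_0$, where $A_0$ is the initial operator. For fixed bounds on $F'(x^\star)A_0$ and its inverse, the factor is $O\big(\sqrt{\log\log(1/c)/\log(1/c)}\,\big)$ as $c\to0$, and this order is attained by $C^1$ maps on $\ell^2$. If $F'$ is $p$-Hölder continuous and all the operators $F'(x^\star)A_k$ obey a fixed bound, the factor is $O(c^{p/(2+2p)})$. For linear equations it is $O(c^{1/2})$, whereas some equations with Lipschitz derivative have runs with factor at least a constant times $c^{1/3}$. Hence the linearized equation does not control the asymptotic rate of BM.

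*AMS Mathematics Subject Classification (2020):* 65J15; 47J25; 49M15; 31A15

*Key words and phrases:* Broyden's method; Hilbert space; convergence factor; logarithmic capacity; modulus of continuity

## 1. Introduction

We study how fast a solution $x^\star$ of
$$F(x)=0 \tag{1.1}$$
is approached by the inverse free Broyden's method [2]. Here $F$ maps an open subset of a real Hilbert space $\mathcal B_1$ into a real Hilbert space $\mathcal B_2$. The method, abbreviated BM, is
$$x_{k+1}=x_k-A_kF(x_k),\quad y_k=F(x_{k+1})-F(x_k),\quad A_{k+1}=A_k-\frac{A_kF(x_{k+1})\langle y_k,\cdot\rangle}{\langle y_k,y_k\rangle}. \tag{1.2}$$
Write $J=F'(x^\star)$ and $r=\limsup_k\|x_k-x^\star\|^{1/k}$.

Galperin [6] and Argyros and George [1] analyse BM by means of a modulus of continuity for a divided difference of $F$. The superlinear error bounds in [1] are obtained by identifying $A_k^{-1}$ with that divided difference at $x_k,x_{k-1}$. The update guarantees only the secant equation, so this is an additional hypothesis, and we do not make it.

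In finite dimension, Broyden's methods converge locally and superlinearly [3, 7, 11]. In Hilbert space, the rate has been estimated through the distance of the initial error from the compact operators, and convergence is superlinear when that distance is zero; see Griewank [8], and also [10, 17]. Such estimates ignore the shape of the spectrum. For optimal polynomial methods on linear equations, small logarithmic capacity of the spectrum is enough for fast convergence [9, 13].

We show that capacity also controls BM on nonlinear equations, by a law that depends on the modulus of continuity of $F'$. Suppose that the run converges, that $JA_0$ and its inverse have norm at most $M$, and that the spectrum of $JA_0$ has capacity less than a small number $c$. Put
$$\Phi(c)=\left(\frac{\log\log(1/c)}{\log(1/c)}\right)^{1/2}.$$
Up to constants independent of $c$, the results are as follows.

| Class of $F$ | Upper bound for $r$ | Lower bound in examples on $\ell^2$ |
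|---|---|---|
| $C^1$ | $\Phi(c)$ | $\Phi(c)$ |
| $F'$ $p$-Hölder, $\sup_k\lVert JA_k\rVert\le M$ | $c^{p/(2+2p)}$ | $c^{p/(1+2p)}$, if $1/p$ is an integer |
| affine | $c^{1/2}$ | not considered |

In the examples $M$ is fixed independently of $c$, and $\|I-JA_0\|<1$. The upper bounds require neither smallness nor compactness of $I-JA_0$.

The first line is a sharp law. The second, with $p=1$, shows that a nonlinear term of second order can increase the convergence factor by an arbitrarily large ratio. This cannot happen for stationary one-step iterations, by Ostrowski's theorem [15]; compare also the treatment of the Barzilai–Borwein method in [18].

Section 2 collects definitions and auxiliary inequalities. Section 3 proves the upper bounds. Section 4 constructs the examples.

## 2. Preliminaries: capacity and determinants

We write $uv^*$ for the operator $x\mapsto\langle v,x\rangle u$, $\|\cdot\|_2$ for the Hilbert–Schmidt norm, and $\sigma(\cdot)$ for the spectrum. Spaces are complexified when complex scalars occur.

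**Definition 2.1.** A zero $x^\star$ of $F$ is *regular with modulus $w$* if there is a bounded invertible operator $J$ such that
$$\|F(x)-F(x')-J(x-x')\|\le w(\|x-x^\star\|+\|x'-x^\star\|)\,\|x-x'\| \tag{2.1}$$
for $x,x'$ near $x^\star$, where $w(t)\to0$ as $t\to0$.

This holds if $F$ is $C^1$, or has regularly continuous divided differences as in [1, 6], and $F'(x^\star)$ is invertible. If $F'$ is $p$-Hölder, one can take $w(t)=O(t^p)$.

**Definition 2.2.** A *convergent run* is an infinite sequence generated by (1.2) with $A_0$ invertible, $y_k\neq0$ for all $k$, and $x_k\to x^\star$. The number $r\le1$ defined above is its *factor*.

The logarithmic capacity of a compact set $\Sigma\subset\mathbb C$ equals
$$\operatorname{cap}\Sigma=\inf_P\big(\max_\Sigma|P|\big)^{1/\deg P},$$
where $P$ ranges over the nonconstant monic polynomials. The capacity of a disc is its radius, and countably many additional points do not change the capacity [16].

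If $\operatorname{cap}\sigma(E)<c$, there is a polynomial
$$P(z)=(z-z_1)\cdots(z-z_d)\quad\text{with}\quad |z_j|\le\|E\|,\qquad \|P(E)\|\le c^d; \tag{2.2}$$
compare [9]. Indeed, choose $P$ with $\max_{\sigma(E)}|P|<c^{\deg P}$. Moving each zero to the nearest point of the disc $|z|\le\|E\|$ preserves this inequality. By the spectral radius formula, a high power of $P$ then satisfies (2.2).

For an operator $X$ of finite rank, put
$$\Lambda(X)=\tfrac12\log\det(I+X^*X).$$

**Lemma 2.3.** *Let $X,X',Z$ have finite rank.*

(a) *$\Lambda(X)\le\frac12\|X\|_2^2$. If $K\ge\max\{1,\|A\|\|B\|\}$, then*
$$\Lambda(AXB)\le\Lambda(KX)\le\Lambda(X)+(\operatorname{rank}X)\log K.$$

(b) *The block row $[X,X']$ satisfies $\Lambda([X,X'])\le\Lambda(X)+\Lambda(X')$. Hence $\Lambda(X+X')\le\Lambda(2X)+\Lambda(2X')$.*

(c) *$\Lambda(XZ)\le\Lambda(X)+\Lambda(Z)$. If $Z$ is an invertible square matrix, then $0\le\Lambda(Z^{-1})=\Lambda(Z)-\log|\det Z|$.*

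(d) *If $\|X\|\le1\le t$, then $\Lambda(tX)\ge\|X\|_2^2\log t$.*

*Proof.* Parts (a), (d) and the second assertion of (c) follow by writing $\Lambda$ in terms of singular values. For (d), use $\log(1+t^2s^2)\ge s^2\log(1+t^2)$ for $0\le s\le1$. Part (b) follows from $\det(I+A+B)\le\det(I+A)\det(I+B)$ for positive $A,B$. Finally, with $G=I+ZZ^*$,
$$\det(I+XZZ^*X^*)\le\det(I+G^{1/2}X^*XG^{1/2})\le\det G\,\det(I+X^*X).\qquad\square$$

## 3. Convergence analysis of BM

Fix a convergent run whose limit is a regular zero, and assume that
$$\|JA_0\|\le M,\qquad\|(JA_0)^{-1}\|\le M,\qquad\operatorname{cap}\sigma(JA_0)<c\le e^{-e}. \tag{3.1}$$
In this section $C$ denotes constants that depend only on $M$. The meaning of "large $n$" may depend on the run and on $c$.

Put $f_k=F(x_k)$, $s_k=x_{k+1}-x_k$ and $\tau_k=1-\langle y_k,f_{k+1}\rangle/\|y_k\|^2$. By (1.2),
$$A_{k+1}=A_k\Big(I-\frac{f_{k+1}y_k^*}{\|y_k\|^2}\Big),\qquad A_{k+1}y_k=s_k,\qquad s_{k+1}=-\tau_kA_kf_{k+1}. \tag{3.2}$$
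Since $s_{k+1}\ne0$, we have $\tau_k\neq0$. Define
$$E_k=I-JA_k,\quad u_k=\frac{y_k}{\|y_k\|},\quad \nu_k=\frac{y_k-Js_k}{\|y_k\|},\quad \varepsilon_k=\frac{\|y_{k+1}\|}{\tau_k\|y_k\|}.$$
Then (3.2) gives
$$E_{k+1}=E_k-b_ku_k^*,\qquad E_{k+1}u_k=\nu_k,\qquad\text{where } b_k=\varepsilon_k(u_{k+1}-\nu_{k+1}). \tag{3.3}$$
By (2.1), $\|\nu_k\|=O\big(w(\|x_k-x^\star\|+\|x_{k+1}-x^\star\|)\big)\to0$. Set
$$E=E_0,\qquad\rho_n=|\varepsilon_0\cdots\varepsilon_{n-1}|,\qquad q=\limsup_n\rho_n^{1/n}.$$
Fix $P$ as in (2.2), and put $t=c^{-d}$.

For given $n$, let $U,W,B$ be the operators with columns $u_k,\nu_k,b_k$, respectively, for $0\le k<n$. Let $U',W'$ have columns $u_{k+1},\nu_{k+1}$. Let $D=\operatorname{diag}(\varepsilon_k)$, and let $S$ be the $n\times n$ lower shift matrix. As in compact representations of secant updates [4], let $T$ be the upper triangular part of $U^*U$, including its unit diagonal. Put $V=UT^{-1}$. Summing (3.3) gives
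$$EU=W+BT,\qquad B=(U'-W')D,\qquad E-E_n=BU^*. \tag{3.4}$$

**Lemma 3.1.** *We have $\|V\|\le1$, $\|T^{-1}\|\le2$ and $r\le Cq$. Moreover,*
$$\|D\|_2\le C\|V\|_2+o(\sqrt n),\qquad \|EV-U'D\|_2=o(\sqrt n). \tag{3.5}$$

*Proof.* From $U^*U=T+T^*-I$ we get
$$V^*V=I-(I-T^{-1})^*(I-T^{-1}).$$
Hence $\|V\|\le1$ and $\|I-T^{-1}\|\le1$. The same calculation in the opposite order gives $\|T^{-1}U^*\|\le1$.

We have $\|W\|_2=o(\sqrt n)$, $B=EV-WT^{-1}$, and $|\varepsilon_k|\le2\|b_k\|$ for large $k$. This proves the first estimate in (3.5). In particular, $\|D\|_2\le C\sqrt n$ for large $n$. Therefore $\|W'D\|_2=o(\sqrt n)$, and the second estimate follows.

The operator $E-E_n=(EU-W)T^{-1}U^*$ has rank at most $n$. For large $n$ its Hilbert–Schmidt norm is at most $C\sqrt n$, so its trace norm is at most $Cn$. By (3.2),
$$|\tau_0\cdots\tau_{n-1}|=\big|\det\big(I+(JA_0)^{-1}(E-E_n)\big)\big|\le C^n.$$
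Thus $\|y_n\|\le C^n\rho_n\|y_0\|$, and $\limsup\|s_n\|^{1/n}\le Cq$. If $Cq<1$, summing the steps gives $r\le Cq$. Otherwise $r\le1\le Cq$. $\square$

The first estimate in (3.5) is a form of the Frobenius norm argument of [3]. It says that slow convergence forces the $u_k$ to occupy many dimensions. The next lemma says that small capacity prevents this. Its use of the determinant of a Hessenberg matrix is modelled on the Thouless formula; compare [5].

**Lemma 3.2.** *For large $n$,*
$$\Lambda(tU)\le d\,(Cn-\log\rho_n).$$

*Proof.* Let $|z|\le\|E\|$ and $Z=D-zS^*T^{-1}$. This matrix is upper triangular with diagonal entries $\varepsilon_k$. Thus $|\det Z|=\rho_n$, and $\Lambda(Z)\le Cn$ by Lemma 2.3(a).

The only nonzero column of $U-U'S^*$ is $u_0$. Hence (3.5) gives
$$U'Z=(E-z)UT^{-1}+R,\qquad\|R\|_2=o(\sqrt n).$$
For any fixed bounded operator $Y$, Lemma 2.3 now yields
$$
\begin{aligned}
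\Lambda(YU)&\le\Lambda(Yu_0)+\Lambda(YU'Z)+\Lambda(Z^{-1})\\
&\le\Lambda(Y(E-z)U)+Cn-\log\rho_n+o(n).
\end{aligned}
$$
Apply this successively with $z=z_1,\dots,z_d$, starting from $Y=tI$. The remaining term satisfies $\Lambda(tP(E)U)\le n/2$, because $\|tP(E)\|\le1$. $\square$

**Theorem 3.3.** *Every convergent run to a regular zero that satisfies (3.1) has*
$$r\le C\,\Phi(c),$$
*where $C$ depends only on $M$. The same estimate holds for $q$.*

*Proof.* By Lemma 2.3(a),(d) and Lemma 3.2,
$$d\log(1/c)\,\|V\|_2^2\le\Lambda(tV)\le\Lambda(tU)+n\le d\,(Cn-\log\rho_n).$$
By the arithmetic-geometric mean inequality and (3.5),
$$n\rho_n^{2/n}\le\|D\|_2^2\le C\|V\|_2^2+o(n).$$
Suppose that $q>0$, and pass to a subsequence on which $\rho_n^{1/n}\to q$. We obtain
$$q^2\log(1/c)\le C\big(C+\log(1/q)\big).$$
Either $q^2\log(1/c)\le1$, or $\log(1/q)\le\frac12\log\log(1/c)$. In both cases $q\le C\Phi(c)$. Lemma 3.1 completes the proof. $\square$

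To use a Hölder modulus, we restart the analysis at a late index $n$. Put
$$\eta_n=\sup_{k\ge n}\|\nu_k\|,\qquad \mu_m=\min\{\|Q(E_n)u_n\|: Q\text{ monic of degree }m\}.$$
The next lemma is a quantitative, perturbed version of Gay's termination theorem [7]. It uses the nested subspaces identified by O'Leary [14].

**Lemma 3.4.** *Suppose that $\|E_k\|\le M+1$ for all $k$, and that $\eta_n\le\frac12$. Then*
$$\rho_{n+2m}\le C^m\rho_n(\mu_m+\eta_n)\qquad(m\ge1).$$

*Proof.* We have $|\varepsilon_j|\le C$ for $j\ge n$. For $n\le i\le k$, (3.3) gives
$$\Big\|E_iu_k-\sum_{j=i}^k\varepsilon_j\langle u_j,u_k\rangle u_{j+1}\Big\|\le C(k-i+1)\eta_n. \tag{3.6}$$
Say that $x=\sum_{k=i}^l a_ku_k$ has *type* $(i,l,K)$ if
$$a_l=\varepsilon_n\cdots\varepsilon_{l-1}\quad\text{and}\quad |a_k|\le2^{l-k}K\quad(i\le k\le l).$$
Let $x$ have this type, with $l-i\le m$. By (3.6) and $E_{i+1}u_i=\nu_i$, the following hold up to errors of norm at most $C^mK\eta_n$:

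- if $i=n$ and $|z|\le M+1$, then $(E_n-z)x$ has type $(n,l+1,CK)$;
- if $i<l$, then $E_{i+1}x$ has type $(i+2,l+1,CK)$.

A minimizing polynomial $Q$ can be chosen with all its zeros in $|z|\le M+1$. Indeed, take the characteristic polynomial of the compression of $E_n$ to $\operatorname{span}\{E_n^ju_n:j<m\}$, multiplied by a power of $z$ if necessary.

Starting from $u_n$, apply the first rule to the $m$ factors of $Q$. Then apply the second rule $m$ times. We find that
$$E_{n+2m-1}\cdots E_{n+3}E_{n+1}Q(E_n)u_n$$
is within $C^m\eta_n$ of $\varepsilon_n\cdots\varepsilon_{n+2m-1}u_{n+2m}$. Taking norms proves the lemma. $\square$

The operator $E_n$ is a perturbation of $E$ of rank up to $n$. Lemma 3.2 limits the effect of this perturbation on $\mu_m$.

**Lemma 3.5.** *Suppose that $\|E_k\|\le M+1$ for all $k$, and that $\|\nu_k\|$ decays exponentially. Then, for large $n$ and all $m>d$,*
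$$\rho_n\mu_m\le C^{n+m}c^m.$$

*Proof.* Call a sequence $R_n$ of finite rank operators *negligible* if $\Lambda(n^jR_n)=o(n)$ for every $j$. By Lemma 2.3, this class is closed under sums and under multiplication by operators whose norms grow at most polynomially. It contains bounded sequences of rank one. It also contains $W$ and $W'$, as is seen by applying Lemma 2.3(b) to their columns.

Write $\equiv$ for equality modulo this class, and put $H=SDT$. By (3.4),
$$EU\equiv UH,\qquad E_n-E\equiv-USDU^*.$$
Let $P_j(z)=(z-z_1)\cdots(z-z_j)$. By induction, $P_j(E_n)-P_j(E)\equiv UZ_j$, where
$$Z_0=0,\qquad Z_j=(H-z_j)Z_{j-1}-SDU^*P_{j-1}(E_n).$$
Since $\det T=1$, we have $\Lambda(T)=\Lambda(T^{-1})\le2n$. The factorization $H-z_j=(SD-z_jT^{-1})T$ then gives $\Lambda(H-z_j)\le Cn$. Also $\Lambda(SDU^*)\le\frac12\|D\|_2^2\le Cn$.

Let $K=2M+2$, so that $\|P_j(E_n)\|\le K^j$. Both terms in the recurrence have rank at most $n$, so Lemma 2.3 gives
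$$\Lambda(K^{-j}Z_j)\le\Lambda(K^{1-j}Z_{j-1})+Cn.$$
Thus $\Lambda(Z_d)\le Cdn$. By Lemma 3.2,
$$\Lambda\big(2t(P(E_n)-P(E))\big)\le d\,(Cn-\log\rho_n). \tag{3.7}$$

We finish with a determinant argument familiar from Krylov methods [12, 13]. We may assume that $\mu_m>0$. Let $e_0,\dots,e_m$ be obtained by orthonormalizing $u_n,E_nu_n,\dots,E_n^mu_n$. The matrix
$$X=\big(\langle e_{i+d},P(E_n)e_k\rangle\big)_{0\le i,k<m-d}$$
is triangular with diagonal entries $\mu_{k+d}/\mu_k$. Since $\mu_{k+1}\le K\mu_k$,
$$\det X=\prod_{i=0}^{d-1}\frac{\mu_{m-d+i}}{\mu_i}\ge(K^{-d}\mu_m)^d.$$
On the other hand, (3.7) and $\|tP(E)\|\le1$ give
$$\log\det(tX)\le\Lambda(tX)\le2m+d\,(Cn-\log\rho_n).$$
Therefore $\rho_n\mu_m\le(K/c)^dC^{n+m}c^m$. Finally, $(K/c)^d\le2^n$ for large $n$. $\square$

**Theorem 3.6.** *Consider a convergent run to a regular zero that satisfies (3.1).*

(a) *If $F$ is affine, then $r\le Cc^{1/2}$.*

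(b) *Suppose that $w(s)=O(s^p)$ with $0<p\le1$, and that $\|JA_k\|\le M$ for all $k$. Then*
$$r\le C_{M,p}\;c^{\,p/(2+2p)}.$$

*Proof.* (a) Here $\nu_k=0$ and $E_{k+1}=E_k(I-u_ku_k^*)$, so $\|E_k\|\le M+1$. Apply Lemma 3.4 with $n=0$. Powers of $P$ give $\limsup\mu_m^{1/m}\le c$. Since $\rho_{2m+1}\le C\rho_{2m}$, we obtain $q\le Cc^{1/2}$. Now use Lemma 3.1.

(b) Since $r\le1$, we may assume that $c$ is small in terms of $M$ and $p$. We may also assume that $q>0$. By Theorem 3.3, $q$ is small, and
$$\limsup\eta_n^{1/n}\le r^p\le(Cq)^p<1.$$
Lemmas 3.4 and 3.5 give, for large $n$ and $m>d$,
$$\rho_{n+2m}\le C^{n+m}(c^m+\rho_n\eta_n).$$
Fix $\theta\in(0,1)$, and write each large integer as $n+2m$ with $n/(n+2m)\to\theta$. It follows that
$$q\le C_1\max\{c^{(1-\theta)/2},\ q^{(1+p)\theta}\},$$
where $C_1\ge1$ depends only on $M$.

Put $\kappa=\log(2C_1)/\log(1/q)$. For small $c$ we have $\kappa\le p/2$. Choose $\theta=(1+\kappa)/(1+p)$. Then $C_1q^{(1+p)\theta}=q/2$, so
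$$q\le C_1c^{(p-\kappa)/(2+2p)}\le C_1c^{p/8}.$$
The last bound shows that $\kappa\log(1/c)$ is bounded in terms of $M$ and $p$. The first bound and Lemma 3.1 then prove (b). $\square$

**Remark 3.7.** Suppose that $\sigma(JA_0)$ lies, apart from countably many points, in $j$ discs of radius $\epsilon$. The polynomial vanishing at their centres shows that the capacity is $O(\epsilon^{1/j})$. Thus BM benefits from tight spectral clusters even when they are far from $1$. If the capacity is zero, Theorem 3.3 gives $r=0$.

## 4. Special cases: lower bounds

We first construct a slow run on a linear equation. Its error operator contains a shift and has large capacity. However, the iterates approach the solution tangentially to a subspace that misses this shift. We can therefore change the derivative at the solution, making the capacity small, while keeping all the function values seen by BM.

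The notation of this section is independent of Section 3, except for $x_k,y_k,A_k,\tau_k$. Constants $C$ are now absolute.

Identify real sequences on $\mathbb Z$ with Laurent series $u=\sum u[n]z^n$. Write $|u|$ for the $\ell^1$ norm and $\|u\|$ for the $\ell^2$ norm, and put $\bar u(z)=u(1/z)$. An element of $\ell^1$ also denotes multiplication by it. Let $\Pi_I$ keep the coefficients with indices in $I$. Then
$$\sum_{l\in I}(z^lv)(z^lu)^*x=v\,\Pi_I(\bar ux). \tag{4.1}$$
This operator has norm at most $|u||v|$ on both $\ell^1$ and $\ell^2$. More generally, on $\ell^1$,
$$\Big\|\sum_l\xi_l(z^lu)^*\Big\|\le|u|\sup_l|\xi_l|. \tag{4.2}$$

Fix an integer $m\ge1$ and a number $h>0$, and put
$$N=m+2,\qquad\delta=h+mh^2.$$
Define an $N$-periodic sequence by
$$\gamma_0=\gamma_{m+1}=1,\qquad\gamma_k=(-1)^kh\quad(1\le k\le m).$$
Call an index *light* if it is congruent to one of $1,\dots,m$ modulo $N$. We seek $\psi,v_k\in\ell^1$, with $v_{k+N}=zv_k$, such that
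$$G_k:=2+\psi-\sum_{j<k}\gamma_jv_{j+1}v_j^*\qquad\text{satisfies}\qquad G_{k+1}v_k=0\quad(k\in\mathbb Z). \tag{4.3}$$
Note that $G_{k+N}=zG_kz^{-1}$.

For $h=0$, a solution is $\psi=0$, $v_0=\dots=v_m=1$, $v_{m+1}=1+z$. In that case (4.1) gives
$$G_1=\dots=G_{m+1}=\Gamma:=2\Pi_{>0}-z\Pi_{<0}.$$

**Lemma 4.1.** *There is an absolute constant $\delta_0>0$ such that, for $\delta\le\delta_0$, (4.3) has a solution with the following properties.*

(a) *$\psi=\Pi_{>0}\psi$ and $v_0=\Pi_{\le0}v_0$.*

(b) *The numbers $|\psi|$, $|v_{m+1}-1-z|$ and $|v_k-1|$, for $0\le k\le m$, are at most $C\delta$.*

(c) *$|v_k-v_{k-1}|\le Ch$ for light $k$.*

(d) *$\|G_k-\Gamma\|\le C\delta$ on $\ell^1$ and on $\ell^2$, for $1\le k\le m+1$.*

*Proof.* Write
$$v_0=1+\alpha,\qquad v_{m+1}=(1+z+\beta)v_0,\qquad v_k=v_0+d_k\quad(0\le k\le m),$$
where $\alpha=\Pi_{\le0}\alpha$, $\beta[1]=0$ and $d_0=0$. We require $\psi=\Pi_{>0}\psi$.

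*Step 1: the unperturbed equations.* Suppose that $h=0$ and all $d_k=0$. With $\mu=\bar v_0v_0$ and $g=1+z+\beta$, formula (4.1) gives
$$
\begin{aligned}
G_1v_0&=v_0\big(2+\psi-\Pi_{\le0}\mu-z\Pi_{<0}(\bar g\mu)\big),\\
G_Nv_{m+1}&=v_0\big((2+\psi)g-\Pi_{\le0}(g\mu)-z\Pi_{\le0}(\bar gg\mu)\big).
\end{aligned}
$$
This polynomial map of $(\alpha,\beta,\psi)$ is independent of $m$ and vanishes at the origin. Let $L=(L_1,L_2)$ be its derivative there. With $a=\alpha+\bar\alpha$, its coefficients are
$$
\begin{aligned}
L_1[n]&=\psi[n] &&(n\ge1),\\
L_2[n]&=2\beta[n]+\psi[n]+\psi[n-1] &&(n\ge2),\\
L_1[-n]&=-2a[n]-a[n+1]-\beta[n+1] &&(n\ge0),\\
L_2[1]&=-2\beta[0]-2a[0]-2a[1]+\psi[1],\\
L_2[-n]&=-\beta[-n-1]-\beta[n+1]-\beta[n+2]-2a[n]-3a[n+1]-a[n+2] &&(n\ge0).
\end{aligned}
$$
In this order, the lines determine $\psi$, $\Pi_{>0}\beta$, $a$, $\beta[0]$ and $\Pi_{<0}\beta$ boundedly from $(L_1,L_2)$. The third line is solved by a Neumann series, and $a$ determines $\alpha$. Thus $L$ is an isomorphism onto $\ell^1\times\ell^1$.

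*Step 2: cancellation of the light terms.* Consider the ball defined by
$$|d_k-d_{k-1}|\le K_1h,\qquad|d_k|\le K_2\delta,\qquad|\alpha|+|\beta|+|\psi|\le K_3\delta. \tag{4.4}$$
The absolute constants $K_i\ge1$ will be chosen below. For small $\delta$, all $|v_k|\le3$.

In each period, pair the terms $j=1,2$, then $j=3,4$, and so on, as long as both indices are less than $m$. The terms in a pair have opposite signs, and
$$v_{j+1}v_j^*-v_{j+2}v_{j+1}^*=(v_{j+1}-v_{j+2})v_j^*+v_{j+2}(v_j-v_{j+1})^*. \tag{4.5}$$
By (4.1), a pair summed over any set of periods has norm at most $6K_1h^2$. In any interval of indices, the unpaired light terms belong to at most four residue classes. So the light terms in that interval have a sum of norm at most $CK_1\delta$. It follows that
$$\|G_k-G_1\|\le CK_1\delta,\qquad\|G_k-\Gamma\|\le C(K_1+K_2+K_3)\delta\qquad(1\le k\le m+1).$$
Also $\|G_{k+1}-G_k\|\le9h$ for light $k$.

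*Step 3: the fixed point.* The operator $\Gamma$ maps $\{x\in\ell^1:x[0]=0\}$ bijectively onto $\ell^1$, with an inverse $R$ of norm $1$. If $\|G-\Gamma\|\le\frac12$, the kernel of $G$ is therefore spanned by
$$\zeta(G)=(I+R(G-\Gamma))^{-1}1.$$
Here $\zeta(G)[0]=1$, and $\zeta$ has Lipschitz constant at most $4$. Define a map on (4.4) by
$$
\begin{aligned}
d_k&\mapsto v_0[0]\big(\zeta(G_{k+1})-\zeta(G_1)\big),\\
(\alpha,\beta,\psi)&\mapsto(\alpha,\beta,\psi)-L^{-1}(G_1v_0,\ G_Nv_{m+1}).
\end{aligned}
$$
At the image point, the three quantities in (4.4) are at most
$$Ch,\qquad CK_1\delta,\qquad C(K_1+K_2)\delta+CK_3^2\delta^2,$$
respectively. Choose $K_1,K_2,K_3,\delta_0$, in this order, so that the image lies in the concentric ball of one quarter the radius.

These estimates also hold for complex coefficients, with all formulas extended bilinearly, and the map is then holomorphic. By Cauchy's estimate, it is a contraction on the smaller ball. It preserves real sequences, so it has a real fixed point.

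At this point $G_1v_0=G_Nv_{m+1}=0$. Hence $v_0=v_0[0]\zeta(G_1)$, and $v_k=v_0[0]\zeta(G_{k+1})$ for $1\le k\le m$. This proves (4.3). Properties (a)–(d) follow from the construction. $\square$

The essential point is that $\psi$ is much smaller than $\delta$.

**Lemma 4.2.** *If $\delta_0$ is small enough, then $|\psi|\le6(9h)^m$.*

*Proof.* All operator norms in this proof are on $\ell^1$. Put $\xi_k=\Pi_{>0}v_k$ and
$$\Theta_k=\Pi_{>0}(G_k-2)=\Pi_{>0}\,\psi-D_k,\qquad D_k=\sum_{j<k}\gamma_j\xi_{j+1}v_j^*,$$
where $\psi$ acts by multiplication. Applying $\Pi_{>0}$ to (4.3) gives
$$2\xi_k=-\Theta_{k+1}v_k, \tag{4.6}$$
$$2(\xi_k-\xi_{k-1})+\Theta_k(v_k-v_{k-1})=\gamma_k\|v_k\|^2\xi_{k+1}. \tag{4.7}$$
By Lemma 4.1(a), $\xi_{-lN}=0$ for $l\ge0$.

Let $\Theta=\sup_{k\le0}\|\Theta_k\|$, which is finite by periodicity. By (4.6), $|\xi_k|\le C\Theta$ for $k\le0$. By (4.7), $|\xi_k-\xi_{k-1}|\le Ch\Theta$ for light $k<0$.

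For $k\le0$, we estimate $D_k$ by (4.2), separating three kinds of terms.

- Those with $j\equiv m+1\pmod N$ vanish.
- Those with $j\equiv0\pmod N$ have $|\xi_{j+1}|=|\xi_{j+1}-\xi_j|\le Ch\Theta$.
- The light terms, paired as in (4.5), contribute at most $C\delta\Theta$.

Thus $\|D_k\|\le C\delta\Theta$, and hence $\Theta\le2|\psi|$. For $k=0$, equation (4.6) reads
$$\|v_0\|^2\xi_1=\Pi_{>0}(\psi v_0)-D_0v_0=\psi+O(\delta|\psi|).$$
Therefore $|\psi|\le2|\xi_1|$ and $\|\Theta_1\|\le\Theta+3|\xi_1|\le7|\xi_1|$.

Suppose that $1\le k\le m$, $|\xi_{k-1}|\le\frac14|\xi_k|$ and $\|\Theta_k\|\le7|\xi_k|$. These inequalities hold for $k=1$. By (4.7),
$$9h|\xi_{k+1}|\ge(\tfrac32-Ch)|\xi_k|\ge|\xi_k|.$$
Since $\|\Theta_{k+1}\|\le\|\Theta_k\|+3h|\xi_{k+1}|$, both inequalities persist for $k+1$. By induction, $|\xi_1|\le(9h)^m|\xi_{m+1}|\le3(9h)^m$. $\square$

The smoothness of the example will depend on the negative coefficients of $g_i=v_i/v_0$. Put
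$$\Delta_l=\max_{0\le i\le m+1}|\Pi_{<-l}\,g_i|.$$
Since $g_i\in\ell^1$, we always have $\Delta_l\to0$.

**Lemma 4.3.** *For each $m$ there is a constant $K_m$ such that $\Delta_l\le3(K_mh)^l$ for all $l\ge0$, provided that $h$ is small enough in terms of $m$.*

*Proof.* Let $\varphi=2+\psi-\sum_{j=0}^{N-1}\gamma_jv_{j+1}\bar v_j$. By (4.1) and (4.3),
$$-\varphi v_k=\sum_{j>k}\gamma_j\langle v_j,v_k\rangle v_{j+1}.$$
For $0\le k\le m+1$, each $v_{j+1}$ on the right equals $z^lv_i$ with $l\ge0$ and $0\le i\le m+1$. When the scalar coefficients take their values at $h=0$, the right side is $zv_0$ for $k\le m$, and $zv_1+z^2v_0$ for $k=m+1$.

Divide by $zv_0$, and put $\phi=-\varphi/z$. We obtain
$$\phi g_k=1+\sum_ie_{ik}g_i\quad(0\le k\le m),\qquad \phi g_{m+1}=z+g_1+\sum_ie_{i,m+1}g_i. \tag{4.8}$$
Here $g_0=1$, $|e_{ik}|\le C_mh$, and $e_{ik}[n]=0$ for $n<-1$.

Regard the $e_{ik}$ as given. Use the equation with $k=0$ to eliminate $\phi$, and substitute the equation for $g_1$ into the last one. Then (4.8) becomes a fixed point equation for $(g_1,\dots,g_{m+1})$. Its right side is the constant $(1,\dots,1,1+z)$ when all $e_{ik}$ vanish.

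For $\omega\ge1$, consider the Banach algebra norm
$$|u|_\omega=\sum_n|u[n]|\,\omega^{\max\{-n,0\}}.$$
We have $|z|_\omega=1$ and $|e_{ik}|_\omega\le C_mh\omega$. If $K_m$ is large and $1\le\omega\le1/(K_mh)$, the map is therefore a contraction of the unit ball about that constant, in the norm $\max_i|\cdot|_\omega$.

By uniqueness for $\omega=1$, the fixed point for $\omega=1/(K_mh)$ is our solution. Hence $|g_i|_\omega\le3$ for this $\omega$, which proves the lemma. $\square$

**Lemma 4.4.** *Let $\frac12\le\lambda<1$ and $\vartheta=(1+\lambda)/2$. There is $\delta_\lambda>0$ with the following property. If $\delta\le\delta_\lambda$, there are a $C^1$ map $F:\ell^2\to\ell^2$, with $F(0)=0$ and $J=F'(0)$ invertible, and a run converging to $0$, such that*

(a) *$\|I-JA_0\|\le\vartheta$, and $\|JA_k\|\le4/(1-\vartheta)$ for all $k$;*

(b) *$\operatorname{cap}\sigma(JA_0)\le3(9h)^m$;*

(c) *$r^N\ge16^{-N}h^m/(1-\lambda)$;*

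(d) *if $0<p\le1$ and $\Delta_l=O(r^{pNl})$, then $F'$ is $p$-Hölder on $\ell^2$.*

*Proof.* It is convenient to number the run from $k=1$, so that its initial operator is called $A_1$.

*Step 1: a run for the identity map.* Put $E_k=\frac\lambda2G_k$. By (4.3),
$$E_{k+1}=E_k\Big(I-\frac{v_kv_k^*}{\|v_k\|^2}\Big),\qquad E_kv_k=\tfrac\lambda2\gamma_k\|v_k\|^2v_{k+1}. \tag{4.9}$$
Thus $\|E_k\|\le\|E_1\|\le\vartheta$ on $\ell^2$ for $k\ge1$, if $\delta$ is small.

Apply BM to the identity map, with $A_1=I-E_1$ and $x_1=-A_1^{-1}v_1$. By (3.2), (4.9) and induction, $A_k=I-E_k$ and $y_k$ is a nonzero multiple of $v_k$. More precisely,
$$x_{k+1}=E_kx_k,\qquad y_{k+1}=\tau_kE_ky_k,\qquad \tau_k=\frac{\langle v_k,(I-E_k)^{-1}v_k\rangle}{\|v_k\|^2}\ge\frac12.$$
The last inequality follows from $\|E_k\|\le1$. In particular, $\|x_{k+1}\|\le\vartheta\|x_k\|$.

The sequence $\tau_k$ is $N$-periodic. As $\delta\to0$, uniformly in $m$,
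$$\tau_{m+1}\to\tfrac12\big(1+(1-\lambda)^{-1}\big).$$
So we may assume that $\tau_{m+1}\ge\frac1{2(1-\lambda)}$, and that all $\|v_k\|^2\ge\frac12$. By periodicity, $\|x_{k+N}\|=r^N\|x_k\|$, where
$$r^N=\prod_{k=1}^N\tfrac\lambda2\,\tau_k|\gamma_k|\,\|v_k\|^2.$$
This gives (c).

*Step 2: a new derivative.* Let $\mathcal H=v_0\Pi_{\ge0}\ell^2$, and let $Q$ be the orthogonal projection onto $A_1^{-1}\mathcal H$. Define
$$\widehat E=E_1Q+\lambda(I-Q),\qquad J=(I-\widehat E)A_1^{-1}.$$
Then $J$ is the identity on $\mathcal H$, and $I-JA_1=\widehat E$.

The operator $I-\frac\lambda2\Gamma$ maps $\Pi_{\ge0}\ell^2$ onto itself. Thus $A_1^{-1}\mathcal H$ is the image of that subspace under $A_1^{-1}v_0(I-\frac\lambda2\Gamma)$, which tends to $I$ as $\delta\to0$. Consequently $Q\to\Pi_{\ge0}$ and $\widehat E\to\lambda(I-\Pi_{\{0\}})$ in norm, uniformly in $m$. For small $\delta$ we get $\|\widehat E\|\le\vartheta$. Hence $J$ is invertible, $\|J\|\le2/(1-\vartheta)$, and (a) holds.

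To prove (b), put $a=\lambda+\frac\lambda2\psi$ and $Y=E_1-a$. By (4.1), $Y$ is a finite sum of operators $v\Pi_I\bar u$, where $I$ is a left half-line. Each is compact on $\mathcal H$: approximating $u$ and $v_0$ by Laurent polynomials makes $\Pi_I\bar uv_0\Pi_{\ge0}$ an operator of finite rank.

For small $\delta$ we have $|a|<1$, so the Neumann series shows that $(1-a)^{-1}$ preserves $\mathcal H$. The identity
$$YA_1^{-1}=(I+YA_1^{-1})\,Y\,(1-a)^{-1}$$
now shows that $YQ$ is compact. Since
$$\widehat E-\lambda=\tfrac\lambda2\psi Q+YQ,$$
the spectrum of $\widehat E$ outside the disc with centre $\lambda$ and radius $|\psi|/2$ is countable. Lemma 4.2 gives (b).

*Step 3: interpolation.* For $0\le i<N$ we have $\operatorname{dist}(v_{i+lN},\mathcal H)\le3\Delta_l$. Also $x_k=-\sum_{j\ge k}y_j$, and $\|y_j\|\le2\vartheta^{j-k}\|x_k\|$. Since $I-J$ vanishes on $\mathcal H$,
$$\eta_k:=\frac{\|x_k-Jx_k\|}{\|x_k\|}=O(\Delta_{\lfloor k/N\rfloor})\to0.$$
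Choose a smooth function $\chi$ supported in $(\vartheta^{1/2},\vartheta^{-1/2})$, with $\chi(1)=1$. Define
$$F(x)=Jx+\sum_{k\ge1}\chi\Big(\frac{\|x\|}{\|x_k\|}\Big)(x_k-Jx_k).$$
The terms of the sum have disjoint supports. Thus $F(x_k)=x_k$, and BM produces for $F$ exactly the run of Step 1.

The $k$-th term has size $O(\eta_k\|x_k\|)$, first derivative $O(\eta_k)$, and second derivative $O(\eta_k/\|x_k\|)$. Hence $F$ is $C^1$, with $F(0)=0$ and $F'(0)=J$.

Under the hypothesis of (d), $\eta_k=O(\|x_k\|^p)$. The derivatives of the terms then have uniformly bounded $p$-Hölder seminorms. At most two terms contribute at any pair of points, so $F'$ is $p$-Hölder. $\square$

### Case 1: Continuous derivative

**Theorem 4.5.** *There is an absolute constant $C$ with the following property. For every sufficiently small $c>0$, there are a $C^1$ map on $\ell^2$ with a regular zero, and a run converging to that zero, such that*
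$$\|I-JA_0\|\le\tfrac34,\qquad\operatorname{cap}\sigma(JA_0)<c,\qquad r\ge\Phi(c)/C.$$
*Thus the order in Theorem 3.3 is best possible for every $M\ge4$.*

*Proof.* Take $\lambda=\frac12$ and $s=\log(1/c)$, and choose
$$m=\Big\lceil\frac{4s}{\log s}\Big\rceil,\qquad h=\Big(\frac{\delta_\lambda}{2m}\Big)^{1/2}.$$
For large $s$, we have $\delta\le\delta_\lambda$ and $9h\le s^{-1/3}$. Hence $3(9h)^m\le3e^{-4s/3}<c$. Lemma 4.4 gives
$$r\ge\frac{h^{m/N}}{16}\ge\frac h{16}\ge\frac{\Phi(c)}C.\qquad\square$$

### Case 2: Hölder or Lipschitz continuous derivative

**Theorem 4.6.** *Let $p=1/m$, where $m\ge1$ is an integer. There are constants $\vartheta_p<1$ and $C_p$ with the following property. For every $c>0$ that is small enough in terms of $p$, there are a map on $\ell^2$ with $p$-Hölder derivative and a regular zero, and a run converging to that zero, such that*
$$\|I-JA_0\|\le\vartheta_p,\quad\sup_k\|JA_k\|\le C_p,\quad\operatorname{cap}\sigma(JA_0)<c,\quad r\ge c^{\,p/(1+2p)}/C_p.$$

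*Proof.* The constant $K_m$ in Lemma 4.3 does not depend on $\lambda$. Fix $\lambda\in[\frac12,1)$ with $1-\lambda\le16^{-N}K_m^{-m}$, and define $h$ by $6(9h)^m=c$. For small $c$, Lemmas 4.3 and 4.4 apply, and $r^N\ge(K_mh)^m$.

It follows that $\Delta_l\le3r^{pNl}$, so $F'$ is $p$-Hölder. It also follows that $r\ge c^{1/(m+2)}/C_p$, and $1/(m+2)=p/(1+2p)$. $\square$

**Remark 4.7.** (a) Take $p=1$ in Theorem 4.6, and apply BM with the same $A_0$ to the linearized equation $Jx=0$. Each step multiplies the residual norm by at most $\vartheta_1$. By Theorem 3.6(a), from every starting point BM terminates or converges with factor $O(c^{1/2})$. On the nonlinear equation, whose derivative is Lipschitz continuous, one run has factor at least $c^{1/3}/C_1$. The ratio of these bounds tends to infinity as $c\to0$.

(b) The exact exponent for Hölder derivatives remains open. When $1/p$ is an integer and $M$ is large enough, it lies between $p/(2+2p)$ and $p/(1+2p)$. For Lipschitz derivatives it therefore lies between $1/4$ and $1/3$.

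(c) The lower bounds are worst-case statements in infinite dimension. They say nothing about typical starting points.

## Conclusion

For runs of BM that converge to a regular zero, with fixed bounds on $JA_0$ and its inverse, the capacity of $\sigma(JA_0)$ controls the convergence factor. For $C^1$ maps the worst-case order is exactly $\Phi(c)$. A Hölder condition on the derivative, together with a fixed bound on the operators $JA_k$, improves this to a power of $c$. Even a Lipschitz condition does not restore the square root bound that holds for linear equations.
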